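\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{program}[theorem]{Program}

\newcommand{\one}{\mathbf{1}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\UP}{\mathsf{UP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\id}{\mathrm{id}}

\title{Monotone adversaries make recovery NP-hard\\ in general block models with many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone adversary may add edges inside the communities of a stochastic block model and delete edges between them. Perry and Wein showed that in general block models these apparently helpful changes can destroy information. We show that they can also destroy tractability while the communities remain identifiable. We work with known parameters, a growing number of communities, and a high-signal regime in which the random model has no statistical--computational gap. We construct models whose communities can be recovered exactly in polynomial time when there is no adversary, and by exhaustive search against every monotone adversary. Yet against such adversaries it is NP-hard, under randomized reductions, even to classify all but a small constant fraction of the vertices. For one explicit sequence of models, doing so in polynomial time would give a factoring algorithm. The hard models have slightly unequal community sizes and are not weakly assortative. Both features are necessary: if the sizes are equal or the model is weakly assortative, a semidefinite algorithm achieves robust exact recovery in this regime whenever it is statistically possible.
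\end{abstract}

\section{Introduction}

\subsection{Community detection}

The stochastic block model is the standard test case for {\bf community detection}, in which one infers a hidden partition of the vertices of a graph. With a fixed number of communities, the limits of {\bf exact recovery} are known, and an efficient algorithm reaches them \cite{as}. Real networks are not samples from a block model, so one would like algorithms that keep working when the sample is altered. A mild and well-studied requirement is that they tolerate alterations which agree with the hidden partition \cite{bs,fk}.

Perry and Wein \cite{pw} proved that this requirement costs nothing in the planted partition model, where a semidefinite program (SDP) meets it all the way to the threshold. They also found that it has a statistical cost in general block models. There the alterations can erase the very edges that tell two communities apart.

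This leaves a basic question. Suppose that the communities stay identifiable under all such alterations, and that they are easy to find in the unaltered graph. Can they always be found efficiently in the altered graph? We show that they cannot, unless $\NP=\RP$.

\subsection{Models}

\subsubsection{Stochastic block model}

A {\bf template} $(w,W)$ consists of positive integer {\bf weights} $w_1,\dots,w_r$ and a symmetric $r\times r$ matrix $W$ of nonnegative integers. Its {\bf size} is
$$m=\max\Big\{2,\ \sum_i w_i,\ \max_{i,j}W_{ij}\Big\}.$$
We call $W_{ii}$ the {\bf level} of community $i$. The template is {\bf weakly assortative} if $W_{ii}>W_{ij}$ for all $i\ne j$.

A block model is specified by a template, an integer $N\ge2$, and a number $0<\rho\le1$ with $\rho W_{ij}\le 1$ for all $i,j$. It has $n=N\sum_i w_i$ vertices. A {\bf labeling} is a map $\sigma:[n]\to[r]$ whose classes $S_i=\sigma^{-1}(i)$ have sizes $s_i=w_iN$. We draw a uniformly random labeling, and then join each pair $u\neq v$ independently with probability $\rho W_{\sigma(u)\sigma(v)}$. Every block model with prescribed sizes and rational parameters has this form. Algorithms are given $w$, $W$, $N$ and $\rho$ along with the graph, and their errors are counted up to a permutation of the labels.

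\subsubsection{Semirandom models}

A {\bf monotone change} adds an edge inside a community or deletes an edge between two communities. In the {\bf semirandom model} \cite{fk,pw}, a {\bf monotone adversary} sees the labeling and the random graph, and makes any number of monotone changes. The algorithm sees only the resulting graph. We call a guarantee {\bf robust} if it holds against every monotone adversary.

\subsubsection{Regimes}

We say that a model has {\bf high signal} if
\begin{equation}\label{eq:signal}
d:=\rho N\ \ge\ C_0\,m^{10}\log n,
\end{equation}
where $C_0$ is a large absolute constant. For a fixed template, this includes the usual logarithmic regime with a large leading constant. We also allow the template to grow with $n$, and ``polynomial time'' means one polynomial in $n$ for all the templates under consideration.

We have not tried to optimize (\ref{eq:signal}). Its purpose is to remove noise as a source of difficulty. Without an adversary, a high-signal model is impossible to recover if two rows of $W$ coincide, and is recoverable in polynomial time otherwise (Proposition~\ref{prop:random}). Any statistical--computational gap in this regime is therefore due to the adversary.

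\subsection{Contributions and prior work}

Our main result is a family of high-signal models for which robust exact recovery is statistically possible, while robust recovery of all but a small constant fraction of the vertices is NP-hard under randomized reductions (Theorem~\ref{thm:np}). These models use six edge probabilities, and their community sizes agree to within a factor $1+\epsilon$. They may be sparse or dense, and the number of communities may be kept below any fixed power of $n$. In this theorem the template varies with the instance being reduced. We also give one explicit sequence of templates on which an efficient robust algorithm would factor integers (Theorem~\ref{thm:explicit}).

Two further results locate the hardness. We characterize the high-signal models that admit robust exact recovery (Theorem~\ref{thm:rigid}). We then give an efficient robust algorithm for all of these that have equal sizes or are weakly assortative (Theorem~\ref{thm:sdp}). The characterization also shows that a conjecture of Perry and Wein on weakly assortative models needs an additional hypothesis (Section~\ref{sec:divergence}).

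The hard templates are designed for the reduction, and they rely on a growing number of communities of known sizes. We prove no hardness for a fixed number of communities, or for the planted partition model.

Robust SDPs for exact recovery go back to Feige and Kilian \cite{fk}. SDPs reach the threshold of the planted partition model \cite{hwx,pw}. Amini and Levina \cite{al} treat weakly assortative models with equal sizes, under a much weaker signal condition than ours, and give a partial result for unequal sizes in the noiseless case. Statistical costs of monotone adversaries were found for exact recovery in general block models \cite{pw}, and for partial recovery with two communities \cite{mpw}.

Less is known about computational costs. Steinhardt \cite{ste} asked whether robustness implies tractability, in the setting of semirandom planted clique. B{\l}asiok, Buhai, Kothari and Steurer \cite[Section 5]{bbks} asked whether a gap in that problem could instead be caused by the monotone adversary, and remarked that they knew of no problem in which such an adversary creates a gap. High-signal block models are such a problem. We do not address their question about planted clique itself.

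The closest earlier result is due to Brennan and Bresler \cite{bb}. Assuming a variant of the planted clique conjecture, they show that a monotone adversary enlarges the hard region for detecting a planted dense subgraph. Our result concerns recovery, in a class of models that has no hard region without the adversary, and it assumes only $\NP\ne\RP$. NP-hardness has appeared in semirandom models before. In \cite{fk} it holds at densities too low for the planted set to be identified, and in \cite{fg} the adversary chooses where to plant the solution. For a statistical--computational gap based on a worst-case assumption in a different setting, see \cite{zwj} on sparse regression. To our knowledge, ours is the first gap that is created by a monotone adversary and rests on a worst-case assumption.

\subsection{Overview of techniques}

At high signal, two labelings can explain the same graph only if the table of their intersection sizes obeys simple inequalities between entries of $W$. We call a template \emph{rigid} when these inequalities force the two partitions to coincide. The task is to build a rigid template inside which the adversary can pose a hard problem.

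The obstacle is that rigidity quantifies over all adversaries. It is not enough that the instance we plant has a unique solution. The adversary could plant part of the instance, plant a piece of it twice, or combine communities in ways that we did not intend. None of these graphs may have two explanations.

We overcome this in two steps. The first produces a system of linear equations that is hard to solve over $\{0,1\}$, although it has at most one solution for \emph{every} right-hand side. This is a form of unique decoding. Kudria and Luo \cite{kl} recently proved NP-hardness of unique decoding for lattices, including in the $\ell_\infty$ norm, so we claim no novelty for hardness of this kind. We need a special combinatorial form, and we derive it directly from a lift in the style of Sherali and Adams \cite{sa}. Products of variables play a similar role in hardness proofs for minimum distance \cite{ak}.

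The second step is the main construction. The adversary cuts three communities into a chain of five pieces, and the chain can be reassembled into communities in two ways. Each chain thus hides one bit. Since every community must be used exactly once, the bits satisfy our linear system. We choose the edge probabilities so that this chain is the only local ambiguity that any adversary can create.

\subsection{Organization of this paper}

Section~\ref{sec:results} defines rigidity and states our results. Section~\ref{sec:stat} determines the statistical limits. Section~\ref{sec:sdp} gives the semidefinite algorithm. Section~\ref{sec:hard}, which depends only on Section~\ref{sec:results}, proves the hardness theorems.

\section{Rigidity and results}\label{sec:results}

\subsection{Overlaps}

Suppose that two vertices share a community under one labeling but not under another. The first labeling gives a lower bound on their edge probability after monotone changes, and the second gives an upper bound. The next definition asks that these bounds be compatible.

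\begin{definition}\label{def:rigid}
An {\bf overlap} is a nonnegative real $r\times r$ matrix $\Pi$ whose $i$th row and $i$th column each sum to $w_i$, for all $i$. Two distinct positions $(i,a)$ and $(i,b)$ in a row {\bf clash} if $W_{ab}<W_{ii}$. Two distinct positions $(i,a)$ and $(j,a)$ in a column clash if $W_{ij}<W_{aa}$. An overlap is {\bf consistent} if no two positions in its support clash. It is {\bf trivial} if it has one nonzero entry in each row and each column. The template is {\bf rigid} if every consistent overlap is trivial.
\end{definition}

\begin{theorem}\label{thm:rigid}
Consider a high-signal model. If its template is rigid, then some estimator achieves exact recovery with probability at least $1-1/n$ against every monotone adversary. Otherwise, every estimator fails with probability at least $1/2$ against some monotone adversary.
\end{theorem}

Without an adversary, standard spectral methods suffice. The proof of the following is in Appendix~\ref{app:random}.

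\begin{proposition}\label{prop:random}
Consider a high-signal model in which the rows of $W$ are distinct, as they are in every rigid template. In the absence of an adversary, a polynomial-time algorithm achieves exact recovery with probability at least $1-1/n$.
\end{proposition}

\subsection{Hardness and algorithms}

Our lower bounds hold at any density in the high-signal regime. To express this, define a {\bf scaling} to be a map $m\mapsto(N,\rho)$, computable in time $\poly(m)$, such that $N\le\poly(m)$, the number $\rho\le1/5$ is rational, and $\rho N\ge C_0m^{10}\log(mN)$. A scaling turns each template with entries at most $5$ into a high-signal model. For any $\gamma>0$ there are scalings with $r\le n^\gamma$ and $\rho=1/5$, and others with $r\le n^\gamma$ and expected degrees $O(n^\gamma)$.

Fix $0<\epsilon\le1$. Call an algorithm {\bf accurate} on a model if, against every monotone adversary, it misclassifies at most $10^{-4}\epsilon n$ vertices with probability at least $2/3$.

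\begin{theorem}\label{thm:np}
There is a family $\mathcal H_\epsilon$ of rigid templates, with $W_{ij}\in\{0,\dots,5\}$ and $\max_i w_i\le(1+\epsilon)\min_i w_i$, such that the following holds for every scaling. If a randomized polynomial-time algorithm is accurate on all the models obtained from $\mathcal H_\epsilon$, then $\NP=\RP$.
\end{theorem}

By Theorem~\ref{thm:rigid} and Proposition~\ref{prop:random}, each of these models admits both robust exact recovery and efficient exact recovery. Theorem~\ref{thm:np} says that no one algorithm provides both. The complexity assumption cannot be weakened, because the estimator of Theorem~\ref{thm:rigid} solves an NP search problem when $\rho$ is rational.

Recall that $\UP$ consists of the languages with a polynomial-time verifier that accepts at most one witness for each input.

\begin{theorem}\label{thm:explicit}
There is a sequence of templates in $\mathcal H_\epsilon$, the $\ell$th computable in time $\poly(\ell)$, such that the following holds for every scaling. If a randomized polynomial-time algorithm is accurate on this sequence, then integers can be factored in randomized polynomial time. Likewise, each language in $\UP$ has such a sequence, on which an accurate randomized polynomial-time algorithm would place the language in $\RP$.
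\end{theorem}

The last result shows that one cannot take equal weights in these theorems, or make the templates weakly assortative.

\begin{theorem}\label{thm:sdp}
Consider a high-signal model whose template is rigid, and either has equal weights or is weakly assortative. A randomized polynomial-time algorithm achieves exact recovery with probability at least $1-2/n$ against every monotone adversary.
\end{theorem}

\section{Statistical limits}\label{sec:stat}

In this section we prove Theorem~\ref{thm:rigid}, and compare it with the conjecture of \cite{pw}.

\subsection{Typical graphs}

We identify a graph with its adjacency matrix. We write $\one_U$ for the indicator vector of a set $U$, and $A(U,U')=\one_U^\top A\one_{U'}$. The all-ones matrix is $J$, and $\|\cdot\|$ is the spectral norm. Put
$$\lambda=10^{-6}d/m^4.$$
Given a labeling $\sigma$, let $\bar A_{uv}=\rho W_{\sigma(u)\sigma(v)}$, including on the diagonal. A graph $A_0$ is {\bf typical} for $\sigma$ if $E=A_0-\bar A$ satisfies
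\begin{equation}\label{eq:typical}
\|E\|\le\lambda\qquad\text{and}\qquad\|E\one_{S_j}\|_\infty\le\lambda\quad\text{for all }j.
\end{equation}
In particular $|E(U,U')|\le\lambda\sqrt{|U||U'|}$ for all sets $U,U'$.

The random graph is typical with probability at least $1-1/n$. Indeed, expected degrees are at most $m^2d$, and $\bar A$ differs from the mean of $A_0$ by a diagonal matrix of norm at most $1$. By the scalar and matrix Bernstein inequalities \cite{tropp}, (\ref{eq:typical}) fails with probability at most $4n^2\exp(-\lambda^2/(12m^2d))$. This is at most $1/n$ by (\ref{eq:signal}).

We also use two facts about overlaps. They form a transportation polytope, so its vertices are integer matrices. A trivial overlap is the only overlap supported within its support.

\subsection{Non-rigid templates}

Let $\Pi$ be consistent and nontrivial. We may assume that $N\Pi$ is an integer matrix. To see this, write $\Pi$ as a convex combination of vertices of the polytope. If one of them is nontrivial, use it instead. Otherwise there are two distinct trivial ones, $\Pi_1$ and $\Pi_2$, and we use $\frac1N\Pi_1+(1-\frac1N)\Pi_2$.

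Split $[n]$ uniformly at random into cells $C_{ia}$ of sizes $N\Pi_{ia}$. On $C_{ia}$, let $\sigma=i$ and $\tau=a$. Both $\sigma$ and $\tau$ are uniform labelings, and they always induce different partitions. Join the pairs of vertices independently, using for a vertex of $C_{ia}$ and a vertex of $C_{jb}$ the probability
$$\rho\max\big\{W_{ii}\,1[i=j],\ W_{aa}\,1[a=b]\big\}.$$
This is at least $\rho W_{ii}$ when $i=j$. By consistency, it is at most $\rho W_{ij}$ when $i\ne j$. An adversary given the truth $\sigma$ can therefore produce this graph, by sampling the cells and then adding and deleting edges independently. So can an adversary given the truth $\tau$. No output equals both partitions, so an estimator's success probabilities against these two adversaries sum to at most $1$.

\subsection{Rigid templates}

Say that a labeling {\bf explains} a graph $A$ if $A$ can be obtained, by changes monotone for that labeling, from a graph typical for it. Our estimator returns any labeling that explains the observed graph. The true labeling does so with probability at least $1-1/n$. The following lemma therefore completes the proof of Theorem~\ref{thm:rigid}.

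\begin{lemma}
If the template is rigid, any two labelings that explain $A$ induce the same partition.
\end{lemma}

\begin{proof}
Let $\sigma$ and $\tau$ explain $A$ through the typical graphs $A_\sigma$ and $A_\tau$. Put $C_{ia}=\sigma^{-1}(i)\cap\tau^{-1}(a)$, so that $x_{ia}=|C_{ia}|/N$ is an overlap. If $C$ and $C'$ are distinct cells in one row, then
\begin{equation}\label{eq:sandwich}
A_\sigma(C,C')\le A(C,C')\le A_\tau(C,C').
\end{equation}
If their positions clash, then (\ref{eq:typical}) and (\ref{eq:sandwich}) give $\rho|C||C'|\le2\lambda\sqrt{|C||C'|}$. The same holds for columns. Hence there are no clashes among the positions where $x$ exceeds $\eta=2\lambda/d$.

By Carath\'eodory's theorem, $x$ is a convex combination of at most $r^2$ distinct integer overlaps. Some coefficient exceeds $\eta$, since $\eta<r^{-2}$. The overlaps with such coefficients are supported where $x>\eta$. Their average is therefore consistent, and hence trivial. So there is exactly one of them, say $\Pi$, and it is supported on positions $(i,\phi(i))$ for a permutation $\phi$ with $w_{\phi(i)}=w_i$. Let $Z$ be the union of the cells outside this support. The other coefficients sum to at most $r^2\eta$, so
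$$|Z|\le m^3\eta N.$$

Suppose that $Z\ne\emptyset$. The numbers $|C_{i,\phi(j)}|$, for $i\ne j$, form a circulation on $[r]$ of total mass $|Z|$. It is a sum of at most $r^2$ flows around simple cycles. Along one of these cycles, every cell has size at least $|Z|/r^3$. Modify $\Pi$ by moving the same small mass from $(i,\phi(i))$ to $(i,\phi(j))$ for each arc $i\to j$ of that cycle. The result is a nontrivial overlap, so it has a clash. The new positions lie in distinct rows and columns, so the clash is between a new position and an old one.

Exchanging $\sigma$ and $\tau$ if necessary, we may assume that the clash is in a row. Thus we have cells $C=C_{ib}$ and $C'=C_{ia}$ with $a=\phi(i)$, $W_{ab}\le W_{ii}-1$ and $|C|\ge|Z|/r^3$. Since $\sigma^{-1}(i)\setminus C'\subseteq Z$ and $C'\subseteq\tau^{-1}(a)$, typicality gives
\begin{align*}
A_\sigma(C,C')&\ge|C|(\rho W_{ii}s_i-\lambda)-\rho m|C||Z|-\lambda\sqrt{|C||Z|},\\
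A_\tau(C,C')&\le|C|(\rho W_{ab}s_a+\lambda).
\end{align*}
As $s_a=s_i\ge N$, inequality (\ref{eq:sandwich}) yields
$$d\le2\lambda+\rho m|Z|+r^{3/2}\lambda\le5m^4\lambda<d.$$
This is a contradiction, so $Z$ is empty.
\end{proof}

\subsection{Difficulties with divergence conditions}\label{sec:divergence}

Write $\pi_i=s_i/n$ and $\rho W=\tilde Q\log n/n$. Perry and Wein conjectured that a weakly assortative model admits robust exact recovery whenever the quantities
$$D_+^{\mathrm{mon}}(i,j)=\sup_{t\in[0,1]}\sum_{k\in\{i,j\}}\pi_k\big(t\tilde Q_{ik}+(1-t)\tilde Q_{jk}-\tilde Q_{ik}^t\tilde Q_{jk}^{1-t}\big),\qquad i\ne j,$$
are all at least $1$. Taking $t=1/2$ shows that they are at least $d/(8m\log n)$ in a weakly assortative model. The condition thus always holds at high signal. However, the weakly assortative template
$$w=(2,1,1),\qquad W=\begin{pmatrix}1&0&0\\0&2&1\\0&1&2\end{pmatrix}$$
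is not rigid, because the adversary can make the first community imitate the other two. So the conjecture fails as stated. Adding $1$ to every entry of $W$ gives an example without zeros. The mechanism is close to the one used in \cite{pw} for unknown parameters, although here all parameters are known.

No efficiently computable condition can take the place of rigidity, unless $\mathsf P=\NP$.

\begin{proposition}
Deciding whether a weakly assortative template is rigid is coNP-hard, even if it is written in unary.
\end{proposition}

\begin{proof}
Given a graph $H$ and an integer $k\ge2$, take one community of weight $k$ and level $1$. For each vertex of $H$, add a community of weight $1$ and level $2$. Set $W_{ij}=1$ on the edges of $H$, and set all other off-diagonal entries to $0$. In a consistent overlap, each row or column of level $2$ has a single nonzero entry. The row or column of level $1$ can have several only if they index a $k$-clique of $H$. Conversely, exchanging the community of level $1$ with a $k$-clique gives a consistent nontrivial overlap.
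\end{proof}

\section{A semidefinite algorithm}\label{sec:sdp}

In this section we prove Theorem~\ref{thm:sdp}. The algorithm removes one community at a time. We assume that the random graph $A_0$ is typical, and we write $A$ for the observed graph restricted to the remaining communities. The bounds (\ref{eq:typical}) survive this restriction.

We compare pairs (weight, level) lexicographically.

\begin{lemma}\label{lem:top}
Let the template be rigid, and let $i\ne j$. If $k\ge W_{ii}$ and $(w_i,k)\ge(w_j,W_{jj})$, then $W_{ij}<k$.
\end{lemma}

\begin{proof}
Suppose that $W_{ij}\ge k$. Start from the diagonal overlap. If $w_i>w_j$, set $\Pi_{ij}=\Pi_{ji}=w_j$, $\Pi_{ii}=w_i-w_j$ and $\Pi_{jj}=0$. If $w_i=w_j$, then $W_{ij}\ge W_{jj}$ as well, and we set all four entries to $w_i/2$. In both cases the overlap is consistent and nontrivial.
\end{proof}

\subsection{Listing candidates}

Following a suggestion in \cite{pw}, we solve a standard relaxation for several values of its parameter $\omega$.

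\begin{program}\label{prog}
\begin{align*}
\text{maximize}\quad&\langle A-\omega J,X\rangle\\
\text{subject to}\quad&X_{uu}=1\ \text{ for all }u,\qquad X\ge0,\qquad X\succeq0.
\end{align*}
\end{program}

Its solution need not encode a partition, but single rows can be rounded to communities. The proof of the next lemma is in Appendix~\ref{app:list}.

\begin{lemma}\label{lem:list}
Suppose that at least two communities remain, and that a remaining community $i$ has $W_{ii}>W_{ij}$ for all other remaining $j$. Given $s_i$ and $W_{ii}$, one can compute in randomized polynomial time a list of sets that contains $S_i$ with probability at least $1-n^{-2}$.
\end{lemma}

\subsection{Choosing a community}

Run this procedure with the size and level of every label $a$ of the template. With $k=W_{aa}$, test each listed set $T$ of size $s_a$ by searching for a symmetric matrix $E'$ such that
\begin{equation}\label{eq:test}
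\begin{gathered}
A\ge\rho kJ+E'\ \text{ on }T\times T,\qquad A\le\rho(k-1)J+E'\ \text{ on }T\times T^c,\\
\|E'\|\le2\lambda,\qquad\|E'\one_T\|_\infty\le2\lambda.
\end{gathered}
\end{equation}
This is a convex problem. In polynomial time we can accept $(T,a)$ whenever it is feasible with $\lambda$ in place of $2\lambda$, and accept only if it is feasible as written. Choose an accepted pair that maximizes $(w_a,W_{aa})$, and remove $T$.

By Lemma~\ref{lem:top}, a remaining community with the largest pair (weight, level) satisfies the hypothesis of Lemma~\ref{lem:list}. If it is listed, it is accepted, with $E'=E$. So with probability at least $1-n^{-2}$, the chosen pair satisfies
\begin{equation}\label{eq:max}
(w_a,k)\ge(w_j,W_{jj})\quad\text{for all remaining }j.
\end{equation}

\begin{lemma}
If (\ref{eq:max}) holds, then $T$ is a community.
\end{lemma}

\begin{proof}
Call a set large if it has at least $N/(10m^2)$ vertices. Two large sets $U,U'$ satisfy $3\lambda\sqrt{|U||U'|}<\rho|U||U'|$. Let $I$ be the set of $i$ for which $T\cap S_i$ is large. The other communities contribute fewer than $N/(10m)$ vertices to $T$, so $I\ne\emptyset$. Comparing (\ref{eq:typical}) with (\ref{eq:test}) shows that $W_{ij}\ge k$ for distinct $i,j\in I$.

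Suppose that $|I|\ge2$. If the weights are equal, this contradicts (\ref{eq:max}) and Lemma~\ref{lem:top}. If the template is weakly assortative, then $W_{ii}>k$ for each $i\in I$. In that case $S_i\setminus T$ is not large, as otherwise its edges to $S_i\cap T$ would violate (\ref{eq:test}). Hence $|s_a-\sum_{i\in I}s_i|<N$, which forces $w_a=\sum_{i\in I}w_i$ and $a\notin I$. The overlap that has $\Pi_{ia}=\Pi_{ai}=w_i$ for $i\in I$, and is diagonal outside $I\cup\{a\}$, is then consistent and nontrivial. This contradicts rigidity.

Thus $I=\{i\}$, and $U=T\setminus S_i$ has fewer than $N/(10m)$ vertices. It follows that $w_i\ge w_a$. By (\ref{eq:max}) we get $w_i=w_a$ and $k\ge W_{ii}$, so Lemma~\ref{lem:top} gives $W_{ij}\le k-1$ for all remaining $j\ne i$. Now (\ref{eq:test}) and (\ref{eq:typical}) imply
$$|U|\,(\rho ks_a-d/10-4\lambda)\le A(U,T\setminus U)\le|U|\,(\rho(k-1)s_a+\lambda).$$
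Since $\rho s_a\ge d$, the set $U$ is empty. Hence $T=S_i$.
\end{proof}

After $r-1$ rounds only one community remains. The failure probability is at most $1/n+r/n^2\le2/n$, which proves Theorem~\ref{thm:sdp}.

\section{Proof of hardness}\label{sec:hard}

In this section we prove Theorems~\ref{thm:np} and~\ref{thm:explicit}.

\subsection{Unambiguous formulas}

Let $\Phi$ be a 3-CNF formula whose variables are indexed by $0,1,\dots,\ell$, and let some of the variables be designated {\bf public}. Call $\Phi$ {\bf unambiguous} if no two distinct satisfying assignments agree on the public variables. From each unambiguous formula we will build a template in polynomial time. The family $\mathcal H_\epsilon$ consists of these templates.

\begin{proposition}\label{prop:reduction}
The template of an unambiguous formula $\Phi$ is rigid, has entries in $\{0,\dots,5\}$, and has weights within a factor $1+\epsilon$ of each other. Fix a scaling, and let $\xi$ be a satisfying assignment. Given $\Phi$ and the public part of $\xi$, a randomized polynomial-time procedure finds $\xi_0$ with probability at least $0.6$, using one call to any algorithm that is accurate on the resulting model.
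\end{proposition}

\subsection{Injective linear systems}

For a vector $x$ and a set $B$ of coordinates, write $x(B)=\sum_{g\in B}x_g$.

\begin{lemma}\label{lem:system}
From an unambiguous formula $\Phi$ one can construct, in polynomial time, a set $\Omega$, four partitions $\mathcal B_1,\dots,\mathcal B_4$ of $\Omega$, and a subset $\Omega_0$ with $|\Omega_0|\ge|\Omega|/6$, such that:
\begin{enumerate}
\item[(i)] If $z\in\{-1,0,1\}^\Omega$ has $z(B)=0$ for every part $B$ of every partition, then $z=0$.
\item[(ii)] For each satisfying assignment $\xi$ there is an $x\in\{0,1\}^\Omega$ that equals $\xi_0$ on $\Omega_0$, and whose sums $x(B)$ can be computed in polynomial time from the public part of $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first build a system without the partition structure. For each nonempty set $T$ of at most four variables, and each $F\subseteq\{0,1\}^T$, introduce an unknown $y_{T,F}$. Write $y_{T,\alpha}$ when $F=\{\alpha\}$. Impose the equations
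\begin{align}
y_{T,F}+\sum_{\alpha\notin F}y_{T,\alpha}&=1&&\text{for all }T,F,\label{eq:e1}\\
y_{T',\beta}+\sum_{\alpha:\ \alpha|_{T'}\ne\beta}y_{T,\alpha}&=1&&\text{for }\emptyset\ne T'\subsetneq T,\ \beta\in\{0,1\}^{T'},\label{eq:e2}\\
y_{T,\alpha}&=0&&\text{if $\alpha$ falsifies a clause on variables in $T$},\label{eq:e3}\\
y_{\{j\},1}&=\xi_j&&\text{for public }j.\label{eq:e4}
\end{align}
Each left-hand side is a sum of distinct unknowns, and every unknown occurs. A satisfying assignment $\xi$ gives the solution $y_{T,F}=1[\xi|_T\in F]$.

We claim that the homogeneous system has no nonzero solution $z$ with entries in $\{-1,0,1\}$. Given such a solution, define a signed measure on $\{0,1\}^T$ by $\mu_T(\alpha)=z_{T,\alpha}$. By (\ref{eq:e1}), it has total mass zero, and $z_{T,F}=\mu_T(F)$ for all $F$. By (\ref{eq:e2}), its marginal on $T'$ is $\mu_{T'}$. Taking $F$ to be the set where $\mu_T$ is positive shows that its positive mass is at most $1$. So $\mu_T$ is either zero or a difference $\delta_{\alpha_T}-\delta_{\beta_T}$ of two distinct point masses.

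Some $\mu_T$ is nonzero, and therefore $\mu_{\{i\}}\ne0$ for some variable $i$. Then $\mu_T\ne0$ for \emph{every} $T$ that contains $i$. Taking marginals gives $\alpha_T|_{T'}=\alpha_{T'}$ and $\beta_T|_{T'}=\beta_{T'}$ whenever $i\in T'\subseteq T$. Hence the $\alpha_T$ with $i\in T$ are restrictions of one assignment $\alpha$, whose value at $j$ is read from $\alpha_{\{i,j\}}$. The $\beta_T$ likewise define an assignment $\beta$. Applying (\ref{eq:e3}) to the variables of a clause together with $i$ shows that both assignments satisfy $\Phi$. By (\ref{eq:e4}) we have $\mu_{\{j\}}=0$ for public $j$, so they agree on the public variables. But they differ at $i$. This contradicts unambiguity and proves the claim.

Now let $L$ be the total number of occurrences of unknowns in the system. Append $L$ further copies of the equation $y_{\{0\},0}+y_{\{0\},1}=1$. Let $\Omega$ contain two elements $o^+,o^-$ for each of the $3L$ occurrences $o$. Order the occurrences of each unknown cyclically, and let $o'$ be the successor of $o$. The partitions are as follows.
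\begin{itemize}
\item $\mathcal B_1$ consists of the pairs $\{o^+,o^-\}$.
\item $\mathcal B_2$ consists of the pairs $\{o^-,(o')^+\}$.
\item $\mathcal B_3=\mathcal B_4$ has two parts for each equation: the elements $o^+$ of its occurrences, and the elements $o^-$.
\end{itemize}
Let $\Omega_0$ consist of the elements $o^+$ for the occurrences of $y_{\{0\},1}$.

Take $z$ as in (i). The first two partitions force $z_{o^-}=-z_{o^+}$, and force $z_{o^+}$ to depend only on the underlying unknown. The third makes these values a solution of the homogeneous system, so $z=0$. For (ii), give $o^+$ the value of its unknown, and give $o^-$ one minus that value. The sums $x(B)$ are then determined by the right-hand sides.
\end{proof}

\subsection{Construction of the template}

A {\bf pool} of class $t$ is a part of $\mathcal B_t$. Pools of different classes are regarded as distinct, even if they are equal as sets. A {\bf site} is a pair $e=(g,t)\in\Omega\times\{1,2,3,4\}$. Its pool $B_e$ is the pool of class $t$ that contains $g$. We read $t$ modulo $4$.

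Put $R=4|\Omega|$. Number the elements of $\Omega$, the pools, and the sites, in each case injectively, by integers $\id(\cdot)\in\{0,\dots,R-1\}$. Set
$$\Delta=100R^2,\qquad M=\lceil3/\epsilon\rceil\Delta,\qquad(f_1,\dots,f_4)=(2,1,3,0),\qquad(h_1,\dots,h_4)=(2,1,2,3).$$
There are three kinds of communities, which we call {\bf joints}, {\bf stocks} and {\bf keys}.
\begin{center}
\begin{tabular}{lll}
\hline
Communities & Level & Weight\\
\hline
a joint $j_{g,t}$ for each $g\in\Omega$ and each even $t$ & $1$ & $M+4\,\id(g)+f_t$\\
a joint $j_{g,t}$ for each $g\in\Omega$ and each odd $t$ & $2$ & $M+4\,\id(g)+f_t$\\
$|B|$ stocks for each pool $B$ & $3$ & $w^{(3)}_B=M+2\Delta+8\,\id(B)$\\
$|B|$ stocks for each pool $B$, of class $t$ & $4$ & $w^{(4)}_B=w^{(3)}_B+h_t$\\
a key $k_e$ for each site $e$ & $5$ & $M+\Delta+16R\,\id(e)$\\
\hline
\end{tabular}
\end{center}
We write $w(\cdot)$ for the weight of a community. The joints of the site $e=(g,t)$ are $j_{g,t-1}$ and $j_{g,t}$. Let $j^1_e$ be the one of level $1$, and $j^2_e$ the one of level $2$. Thus the four sites of an element $g$ form a cycle in which consecutive sites share a joint. The numbers $f_t$ and $h_t$ were chosen so that
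\begin{equation}\label{eq:balance}
w(j^2_e)-w(j^1_e)=h_t=w^{(4)}_{B_e}-w^{(3)}_{B_e}.
\end{equation}

For each site $e$ we create the following {\bf links}. The {\bf strength} of a link is the corresponding entry of $W$. All other off-diagonal entries are $0$.
\begin{center}
\begin{tabular}{lcc}
\hline
Linked communities & Their levels & Strength\\
\hline
$j^2_e$ and each stock of level $3$ in $B_e$ & $2,3$ & $1$\\
$j^1_e$ and each stock of level $4$ in $B_e$ & $1,4$ & $2$\\
$j^1_e$ and $k_e$ & $1,5$ & $3$\\
$j^2_e$ and $k_e$ & $2,5$ & $4$\\
\hline
\end{tabular}
\end{center}

The template has $r=16|\Omega|$ communities and polynomial size. The weights of joints, keys and stocks lie in intervals of length less than $\Delta/6$ that start at $M$, $M+\Delta$ and $M+2\Delta$ respectively. In particular, all weights lie in $[M,M+3\Delta]\subseteq[M,(1+\epsilon)M]$, and
\begin{equation}\label{eq:gap}
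\tfrac56\Delta<w(a)-w(k)<\tfrac76\Delta\qquad\text{for every stock $a$ and key $k$}.
\end{equation}
Two distinct communities have the same weight only if they are stocks of the same pool and level.

\subsection{Rigidity of the template}

Let $\Pi$ be a consistent overlap. Form the bipartite graph with a row node and a column node for each community, and with an edge of value $\Pi_{ia}$ for each nonzero entry. The values at a node sum to its weight. Consistency says that any two neighbors of a node of level $p$ are linked with strength at least $p$.

\begin{lemma}\label{lem:path}
Every component with more than one edge is a path
$$k_e,\quad a^4,\quad j^2_e,\quad j^1_e,\quad a^3,\quad k_e$$
for some site $e$, where $a^4$ and $a^3$ are stocks of $B_e$ of levels $4$ and $3$. Its ends are the row node and the column node of $k_e$.
\end{lemma}

\begin{proof}
Every link connects a joint to a non-joint. So the links contain no triangle, and every node has degree $1$ or $2$. Call a node \emph{inner} if it has degree $2$. A leaf adjacent to an inner node has smaller weight than that node. We make three observations.
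\begin{itemize}
\item A key is a leaf, because no link has strength $5$.
\item The neighbors of an inner stock are a joint and a key, because their link has strength at least $3$.
\item The neighbors of an inner joint are a joint and an inner stock. Indeed, one neighbor is a joint and the other is not. The latter is heavier than any joint, so it is not a leaf, and hence not a key.
\end{itemize}

A component with more than one edge therefore contains an inner stock $a$, adjacent to a key $k$ and a joint $j$. The edge $aj$ has value $w(a)-w(k)$. This is less than $M$ by (\ref{eq:gap}), so $j$ is inner, and its other neighbor is a joint $j'$. The edge $jj'$ has value less than $M+\Delta/6-5\Delta/6<M$, so $j'$ is inner too. Its other neighbor is an inner stock, which is adjacent to a key. The component is thus a path of the form key, stock, joint, joint, stock, key.

We next determine the levels. The neighbors of an inner joint have levels $\{2,3\}$ or $\{1,4\}$, and the first case requires the joint itself to have level $1$. So the two joints cannot both have level $2$. If both had level $1$, the stocks would have level $4$. This is impossible, since the joint adjacent to an inner stock of level $4$ must have level $2$. Hence, in one direction, the path reads
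$$k,\quad a^4,\quad j^2,\quad j^1,\quad a^3,\quad k',$$
where superscripts are levels. Nodes at distance two along the path are linked.

The two sides of a component have the same total weight, so
$$w(k)-w(k')=\big(w(a^4)-w(a^3)\big)-\big(w(j^2)-w(j^1)\big).$$
The left side is a multiple of $16R$, and the right side has absolute value less than $12R$. Both sides therefore vanish, and $k$ and $k'$ are the two nodes of one key $k_e$. The only joints linked to $k_e$ are $j^1_e$ and $j^2_e$. By (\ref{eq:balance}), $w(a^4)-w(a^3)$ lies in $\{1,2,3\}$, so the two stocks belong to the same pool $B$.

Finally, $a^4$ is linked to $j^1_e$, so $B$ is the pool of $e$ or of the other site at $j^1_e$. Likewise $a^3$ is linked to $j^2_e$, so $B$ is the pool of $e$ or of the other site at $j^2_e$. The pools of these three sites have different classes. Hence $B=B_e$.
\end{proof}

Each site has at most one such path. Put $z_e=0$ if it has none. Otherwise, put $z_e=1$ if $j^1_e$ and $a^4$ appear in the path as row nodes, and $z_e=-1$ if they appear as column nodes.

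Every other component is a single edge between nodes of equal weight. So for each weight, the paths together contain equally many row nodes and column nodes of that weight. Applying this to the weight of the joint $j_{g,t}$ gives
$$z_{(g,t)}+z_{(g,t+1)}=0.$$
Applying it to $w^{(4)}_B$, for a pool $B$ of class $t$, gives
$$\sum_{g\in B}z_{(g,t)}=0.$$
Thus the vector $(z_{(g,1)})_{g\in\Omega}$ sums to zero on every pool. It vanishes by Lemma~\ref{lem:system}(i). There are no paths, so $\Pi$ is trivial, and the template is rigid.

\subsection{The adversary}

Let $x$ correspond to $\xi$ as in Lemma~\ref{lem:system}(ii). The adversary puts the site $(g,t)$ in {\bf state 1} if $x_g+t$ is even, and in {\bf state 2} otherwise. A site $e$ in state 1 is given the communities $k_e$, $j^1_e$ and a stock of level $4$ from $B_e$. In state 2 it is given $k_e$, $j^2_e$ and a stock of level $3$ from $B_e$.

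Consecutive sites are in opposite states, so each joint is given to exactly one site. A pool $B$ serves $|B|$ sites, so these can be given distinct stocks. The number of unused stocks of each level in $B$ is determined by $x(B)$.

At each site, the adversary cuts the three communities uniformly at random into five {\bf pieces} $P_1,\dots,P_5$, as follows.
\begin{center}
\begin{tabular}{llll}
\hline
State 1: & stock $=P_1\cup P_2$ & $j^1_e=P_3\cup P_4$ & $k_e=P_5$\\
State 2: & $k_e=P_1$ & $j^2_e=P_2\cup P_3$ & stock $=P_4\cup P_5$\\
\hline
\end{tabular}
\end{center}
In both states, the sizes of the pieces are $N$ times
$$w(k_e),\qquad w^{(4)}_{B_e}-w(k_e),\qquad w(j^2_e)-w^{(4)}_{B_e}+w(k_e),\qquad w^{(3)}_{B_e}-w(k_e),\qquad w(k_e).$$
These sizes add up correctly by (\ref{eq:balance}). Each exceeds $\frac56\Delta N$, by (\ref{eq:gap}) and $M\ge3\Delta$.

In both states, the edge probabilities between consecutive pieces are $4\rho$, $2\rho$, $\rho$ and $3\rho$:
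\begin{center}
\begin{tabular}{lllll}
\hline
 & $P_1,P_2$ & $P_2,P_3$ & $P_3,P_4$ & $P_4,P_5$\\
\hline
State 1 & level $4$ & strength $2$ & level $1$ & strength $3$\\
State 2 & strength $4$ & level $2$ & strength $1$ & level $3$\\
\hline
\end{tabular}
\end{center}
The adversary leaves the edges between consecutive pieces alone. Inside each piece and each unused stock, it adds edges independently to raise the probability to $5\rho$. It deletes all other edges. The deleted edges all run between different communities, so every change is monotone.

The result is again a block model, whose blocks are the pieces and the unused stocks. Vertices are assigned to these blocks uniformly at random. The sizes and edge probabilities of the blocks depend on $x$ only through the sums $x(B)$. Hence the altered graph, together with its division into pieces, can be sampled in polynomial time from the public part of $\xi$. (We ignore the exponentially small error in simulating rational probabilities with fair coins.)

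\subsection{The reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
It remains to find $\xi_0$. Sample the altered graph and its pieces, and run the accurate algorithm on the graph. Choose $g\in\Omega_0$ uniformly. At the site $(g,1)$, choose $u\in P_2$ and $v\in P_3$ uniformly. These vertices share a true community exactly when the site is in state 2, that is, when $\xi_0=0$. Output $0$ if the algorithm gives them the same label, and $1$ otherwise.

With probability at least $2/3$, the algorithm misclassifies at most $10^{-4}\epsilon n$ vertices. We have $n\le16|\Omega|(M+3\Delta)N\le112|\Omega|\Delta N/\epsilon$. Any given vertex is chosen as $u$ or $v$ with probability at most $\frac{6}{|\Omega|}\cdot\frac{6}{5\Delta N}$. So on this event, the probability that $u$ or $v$ is misclassified is at most $10^{-4}\cdot112\cdot7.2<0.1$. The output is correct with probability at least $\frac23\cdot0.9=0.6$.
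\end{proof}

Independent repetitions and a majority vote make the error probability exponentially small.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Valiant and Vazirani \cite{vv} showed that $\NP=\RP$ if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula. We may restrict to 3-CNF formulas, since the usual conversion preserves the number of solutions. A uniquely satisfiable formula is unambiguous with no public variables. Applying Proposition~\ref{prop:reduction} with each variable in turn in the role of variable $0$ finds its solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take a polynomial-time verifier that accepts at most one witness for each input. For inputs of length $\ell$, form a circuit that reads an input, an index $i$ and a witness. It runs the verifier, and also computes the $i$th bit of the witness. Encode the circuit as a 3-CNF formula with a variable for each input bit and each gate, and require that the verifier accept. Make the input and the index public, and let variable $0$ be the selected witness bit. This formula is unambiguous and depends only on $\ell$.

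By Proposition~\ref{prop:reduction}, an algorithm that is accurate on the templates of these formulas finds every bit of the witness, whenever a witness exists. The result can then be verified. This proves the claim for $\UP$. For factoring, let the witness be a canonical encoding of the sorted list of prime factors, which can be verified in polynomial time \cite{aks}.
\end{proof}

The same reduction can be run with $N=2^{\lceil m^\gamma\rceil}$ and $d=\lceil C_0m^{10}\log n\rceil$, for a small constant $\gamma>0$ and large $m$. A polynomial-time accurate algorithm then solves 3-SAT in randomized subexponential time. So under the randomized exponential time hypothesis, the gap persists when the number of communities and the expected degrees are both polylogarithmic in $n$.

\appendix

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

If rows $i$ and $j$ of $W$ coincide, then $W_{ii}=W_{ij}=W_{jj}$. Lemma~\ref{lem:top} rules this out in a rigid template.

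The algorithm is spectral clustering followed by refinement with degree profiles, in the spirit of \cite{mcs,as}. Assume that $A_0$ is typical, and let $\hat A$ be its best approximation of rank $r$. Then $\|\hat A-\bar A\|\le2\lambda$, so $\|\hat A-\bar A\|_F^2\le8r\lambda^2$. Rows of $\bar A$ from different communities are at distance at least $\delta=\rho\sqrt N$. Call a vertex good if its rows in $\hat A$ and $\bar A$ are within distance $\delta/20$. At most $3200r\lambda^2/\delta^2\le N/(100m)$ vertices are not good.

Call a vertex central if at least $N/2$ rows of $\hat A$ lie within $\delta/10$ of its own. Every good vertex is central. The row of every central vertex lies within $0.15\delta$ of a row of $\bar A$. Grouping central vertices at distance less than $\delta/2$ therefore gives $r$ classes, which separate the good vertices correctly. Place the other vertices arbitrarily.

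Now suppose that we have classes $\hat S_j$ whose set $Z$ of misclassified vertices has size at most $N/(100m)$. The profile of a vertex $v$ is the vector of nearest integers to $A_0(\{v\},\hat S_j)/d$. For $v\in S_i$ it equals $(W_{ij}w_j)_j$, unless $v$ has at least $d/4$ neighbors in $Z$. Such a vertex has $(E\one_Z)_v\ge d/5$, so there are at most $25(\lambda/d)^2|Z|\le|Z|/2$ of them. The $r$ vectors $(W_{ij}w_j)_j$ are distinct. Grouping by the $r$ most frequent profiles therefore at least halves the number of errors. After $O(\log n)$ rounds none remain.

\section{Proof of Lemma~\ref{lem:list}}\label{app:list}

We combine an approximate analysis of the SDP in the style of \cite{gv}, spectral filtering as in robust statistics \cite{dkk}, and a core argument as in \cite{akah}. Write $S=S_i$, $k=W_{ii}\ge1$, $D=\rho s_i$ and $\theta=(k-\frac12)D$. The inequalities below leave room for numerical error in the eigenvalue computations.

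\paragraph{The procedure.}
Find a feasible $X$ whose value is within $1$ of the optimum of Program~\ref{prog}, with $\omega=\rho(k-\frac12)$. For each vertex $u$, start from $T=T_0=\{v:X_{uv}\ge\frac12\}$ and do the following.
\begin{enumerate}
\item \emph{Trim.} Let $L_T$ be the Laplacian of the graph induced by $A$ on $T$. If there is a unit vector $f\perp\one_T$ with $f^\top L_Tf<\theta$, delete one vertex from $T$, choosing $v$ with probability $f_v^2$. Repeat this for at most $\ell=\lfloor N/(100m)\rfloor$ steps.
\item \emph{Grow.} While some vertex outside $T$ has at least $\theta$ neighbors in $T$, add it to $T$.
\end{enumerate}
Put each resulting set on the list.

\paragraph{Some row is close to $S$.}
Let $X'$ be the block diagonal matrix that equals $J$ on $S$ and agrees with $X$ on $S^c$. It is feasible. The difference $Y=X'-X$ is nonnegative on $S\times S$, nonpositive between $S$ and $S^c$, and zero elsewhere. Both $X$ and $X'$ are positive semidefinite with trace at most $n$. Therefore
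$$1\ge\langle A-\omega J,Y\rangle\ge\langle A_0-\omega J,Y\rangle\ge\frac\rho2\sum_{u,v}|Y_{uv}|-2\lambda n.$$
Hence some $u\in S$ has $\sum_v|Y_{uv}|\le5\lambda m/\rho$. For this $u$,
\begin{equation}\label{eq:start}
|T_0\,\triangle\,S|\le10\lambda m/\rho=10^{-5}N/m^3.
\end{equation}
We follow the run that starts from this row.

\paragraph{The core.}
For $U\subseteq S$, let $F(U)$ be the set of vertices of $S$ with at least $D/10$ neighbors in $U$ in the graph $A_0$. If $|U|\le N/(20m)$, then each $v\in F(U)$ has $(E\one_U)_v\ge D/20$. So in this case
\begin{equation}\label{eq:sparse}
|F(U)|\le\zeta|U|,\qquad\text{where }\zeta=400(\lambda/d)^2\le10^{-9}/m.
\end{equation}

During trimming, the set $U=S\setminus T$ has size at most $2\ell$. Let $\bar U$ be the smallest subset of $S$ that contains $U$ and satisfies $F(\bar U)\subseteq\bar U$. Then $|\bar U|\le2|U|$. Otherwise, building $\bar U$ one vertex at a time, we would reach a set of size $2|U|$ that violates (\ref{eq:sparse}).

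Define the core to be $C=S\setminus\bar U\subseteq T$. We have $T\setminus C\subseteq(T_0\setminus S)\cup F(\bar U)$, and $F(\bar U)$ only grows during the run. By (\ref{eq:start}) and (\ref{eq:sparse}), the number of vertices that ever belong to $T\setminus C$ is at most
\begin{equation}\label{eq:budget}
10^{-5}N/m^3+4\zeta\ell\le\ell/(16m).
\end{equation}

\paragraph{Trimming stops.}
In $A_0$, every vertex of $C$ has at least $kD-\lambda-D/10$ neighbors in $C$. Together with $\|E\|\le\lambda$, this shows that the Laplacian of $A_0$ on $C$ has second eigenvalue at least $(k-\frac14)D$. All these edges are present in $A$.

Let $f$ be the vector used in a trimming step, and put $\mu=\sum_{v\in T\setminus C}f_v^2$. Since $f\perp\one_T$ and $|T\setminus C|\le|C|$, the restriction of $f$ to $C$ has squared norm at least $1-2\mu$ after its mean is subtracted. Thus
$$k-\tfrac12>(k-\tfrac14)(1-2\mu),$$
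and so $\mu\ge1/(8m)$. Each step therefore deletes a vertex of $T\setminus C$ with conditional probability at least $1/(8m)$. By (\ref{eq:budget}) and a Chernoff bound, all $\ell$ steps are used with probability at most $\exp(-\ell/(64m))\le n^{-2}$.

\paragraph{The output is $S$.}
Suppose that trimming stops earlier, so that $L_T$ has second eigenvalue at least $\theta$. With $H=T\setminus S$, we get
$$\theta\,\frac{|H|\,|T\cap S|}{|T|}\le A(H,T\cap S)\le|H|\big((k-1)D+\lambda\big).$$
By (\ref{eq:start}), $\theta|T\cap S|/|T|\ge(k-0.6)D$. So $H$ is empty, and $T\subseteq S$.

A vertex outside $S$ has fewer than $\theta$ neighbors in $S$, so growing never leaves $S$. If $U=S\setminus T$ is nonempty, then by (\ref{eq:sparse}) it contains a vertex outside $F(U)$. That vertex has at least $kD-\lambda-D/10\ge\theta$ neighbors in $T$, so growing continues. It therefore ends with $T=S$.

\end{document}
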